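# Why Random Feedback Fails: The Case of Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment (FA) and direct feedback alignment (DFA) train neural networks by sending errors backwards through fixed random weights. They succeed on many architectures, yet they fail in practice on convolutional networks. We prove this failure for images with independent background pixels, and trace it to a statistical cause: random feedback gives up the benefit of weight sharing.

Let $P$ be the number of positions at which a filter is applied. Take a tanh network of any fixed depth and width that receives a dense random feedback matrix. Under any optimizer, its first $o(\sqrt P)$ training steps are indistinguishable from steps in which the feedback is replaced by fresh noise. With the absolute loss, all convolutional layers are then nearly independent of the labels, and the network fails on a task that backpropagation learns from a number of examples independent of $P$.

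For shift-invariant networks, including ReLU networks, and for any loss, we determine the cost up to logarithmic factors. DFA needs about $nP$ examples to learn a filter of size $n$, where backpropagation needs about $n$. Finally, convolutional feedback does not remove the problem. In deep linear convolutional networks with a rank-one target, FA needs a sample size exponential in the depth, while a polynomial one suffices for gradient flow.

## 1 Introduction

A synapse early in the visual pathway has to be adjusted according to errors that become known only several areas later. Backpropagation delivers these errors through transposed copies of the forward weights, which neurons have no known way to obtain (Grossberg, 1987). Lillicrap et al. (2016) discovered that fixed random weights often suffice. Their algorithm is *feedback alignment* (FA). In *direct feedback alignment* (DFA), every layer receives its own random projection of the output error (Nøkland, 2016).

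Random feedback trains fully connected networks, graph networks and Transformers (Launay et al., 2020). Convolutional networks are the conspicuous exception (Bartunov et al., 2018). Launay et al. (2019) report that a VGG-16 trained with DFA stays at chance on CIFAR-100, with filters that look random. Normalization and better optimizers narrow the gap but do not close it (Boeshertz et al., 2026).

Existing theory does not predict this. Garg and Vempala (2022) studied FA for approximating a matrix $Y$ by a rank-$r$ product $ZW$. They showed that the stationary points are determined by a random sketch $YC^T$, and are optimal whenever $r\ge\operatorname{rank}(Y)$. A linear convolutional layer on disjoint patches, followed by a readout, is such a product: $Z$ holds the filters and $W$ has one column per position. Their theorem therefore says that enough filters guarantee success.

What goes wrong? Can width, depth or a better optimizer repair it? We show that the missing ingredient is sampling noise. The sketch has the right column space, but it retains only about an $r/P$ fraction of the signal.

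**Problem formulation and contributions.** Our running task has images $X=(x_1,\dots,x_P)$ made of independent patches $x_p\sim\mathcal N(0,I_n)$. The label is produced by one unit filter $u$ followed by pooling:

$$f_u(X)=\frac1{\sqrt P}\sum_{p=1}^P\sigma_*(\langle u,x_p\rangle),\qquad \sigma_*(t)=\frac{3t+\tanh t}{4}.\tag{1}$$

The *risk* of a predictor $f$ is $\mathbb E(f(X)-f_u(X))^2$. Backpropagation reaches any fixed accuracy with $O(n)$ examples, however large the image is. We prove three results about random feedback.

1. **Fixed feedback acts like noise** (Section 3). For FA and DFA with a dense feedback matrix, training is indistinguishable from training with pure noise until the number of examples grows with the image. This holds for all convolutional layers at once, for arbitrary labels and for any optimizer. With the absolute loss, it gives a lower bound on the risk for (1) at every depth and every polynomial width.

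2. **The cost is a factor of $P$** (Section 4). In any shift-invariant network, with any loss and any adaptive step sizes, DFA leaves the first-layer filters nearly orthogonal to $u$ for about $nP$ steps. This is tight up to logarithmic factors.

3. **Convolutional feedback pays too** (Section 5). In deep linear networks with feedback kernels, the stationary points of FA are exact given unlimited data. They cannot have small risk until the sample size reaches the order of $P$, even if examples are reused.

To our knowledge, these are the first lower bounds that account for the failure of random feedback on convolutional networks. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The letter $K$ denotes a sufficiently large absolute constant, which may change between occurrences, and $a\lesssim b$ means $a\le Kb$. We write $b_q$ for the $q$-th coefficient of $\sigma_*$ in the orthonormal Hermite basis. Infinitely many $b_q$ are nonzero, since $\sigma_*$ is not a polynomial.

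## 2 Related Work

**Feedback alignment.** Convergence has been studied for linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021), for very wide two-layer networks (Song et al., 2021), and for separable data (Robertson and Koyejo, 2024). Garg and Vempala (2022) separate FA from gradient descent by a constant factor when the model is too small for the target. In our separations the target is realizable and the gap is unbounded.

The closest work on convolutions is by Launay et al. (2019) and Refinetti et al. (2021). They propose, from experiments and a heuristic analysis, that weight sharing leaves too little freedom for the forward weights to align with the feedback. Section 4 makes a version of this idea rigorous and quantitative. Sections 3 and 5 show that the failure persists when the forward weights do have that freedom.

**Weight sharing.** Its statistical benefit under gradient descent is studied by Du et al. (2018) and Lahoti et al. (2024). Mori and Weber (2026) find that removing weight sharing slows online SGD by a factor of $P$ when positions are uncorrelated. We show that randomizing the feedback costs the same factor.

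**Techniques.** Theorem 1 uses Gaussian conditioning, as in Bolthausen (2014). The dimension argument in Theorem 2 is standard for random features (Yehudai and Shamir, 2019; Kamath et al., 2020). Theorem 3 compares drift with noise, in the spirit of Ben Arous et al. (2021). Our one-filter upper bounds adapt the single-neuron analysis of Yehudai and Shamir (2020).

## 3 Fixed feedback acts like noise

We begin with a setting much more general than (1).

**Networks.** The network is a convolutional stack with $d$ weights $\theta$, followed by an arbitrary head. The stack may have any depth, channel counts, kernel sizes, strides and average pooling. It has periodic padding, no biases, and an odd, differentiable, Lipschitz activation such as $\tanh$ or $\sigma_*$.

A matrix $C\in\mathbb R^{M\times m}$ with i.i.d. $\mathcal N(0,1)$ entries carries an error $e\in\mathbb R^m$ from the head to $M$ units of the stack. In DFA these are all the units. In FA they are the units of the last convolutional layer: $C$ replaces the transpose of the first fully connected layer, and the signal continues down through fixed feedback kernels. In both cases the update direction for $\theta$ is

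$$g=\Phi(\theta,X)^T\,Ce,\tag{2}$$

where row $i$ of $\Phi\in\mathbb R^{M\times d}$ is the update caused by a unit signal at unit $i$.

**Images.** An image has a random region, the *object*, on which its pixels are arbitrary. The region may be empty. Given the region, the other pixels are i.i.d. and symmetric about zero. The label may depend on the image in any way.

Let $P_*$ be a number with the following two properties in each layer that receives $Ce$:

- Every receptive field meets the object with probability at most $1/P_*$.
- The positions that miss the object can always be split into groups, each with at least $P_*$ positions whose receptive fields are pairwise disjoint.

For a fixed stack and object size, $P_*$ can be taken proportional to the area of the image, while $d$ does not depend on it.

**Learners.** At step $t$ a learner picks $\theta_t$, receives a fresh example $(X_t,y_t)$, forms an error $e_t$, and obtains $g_t$ from (2). Its choices may depend in any way on what it has seen and on randomness independent of $C$. This covers every loss and every way of training the head, as well as minibatches, momentum, Adam and Muon.

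**Theorem 1.** *Run any learner for $N$ steps in two ways: once with the fixed matrix $C$, and once with $Ce_t$ replaced by $\|e_t\|\zeta_t$, where the $\zeta_t\sim\mathcal N(0,I_M)$ are fresh. The laws of $(\theta_t,X_t,y_t,e_t,g_t)_{t\le N}$ in the two runs have total variation distance at most*

$$\frac{2Nd}{\sqrt{P_*}}.$$

The proof is in Appendix A, which also gives a version for ReLU networks with biases.

In the second run, the updates carry no information about the sign or direction of the error. The theorem holds because one image probes only $d$ directions of $C$. Under weight sharing, these directions are spread over all positions with signs that depend on the image. Different images therefore probe nearly orthogonal directions. The network effectively never meets the same feedback twice, so it has nothing to align with.

If $\|e_t\|$ is constant, the second run does not use the labels to train the stack at all. This gives a separation.

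**Theorem 2.** *Consider task (1) with $u$ uniform on the sphere. Suppose that*

*(i) the output is an affine function of the units of the last convolutional layer, and each patch meets the receptive fields of at most $J$ of them;*

*(ii) $\|e_t\|$ is constant, as it is for the absolute loss;*

*(iii) $\theta_1$ is independent of $u$, and $\theta_{t+1}$ is a function of $\theta_1,g_1,\dots,g_t$.*

*Then for every $q\ge1$, with probability at least $1-2Nd/\sqrt{P_*}-2J(q/n)^{q/2}$, every choice of the head has risk at least $b_q^2/2$ after $N$ steps.*

*In contrast, train the one-filter network $f_z$ by SGD on the absolute loss, from $z=0$ with step size $(nN)^{-1/2}$. Its averaged iterate satisfies $\mathbb E\sqrt{\mathrm{risk}}\le4\sqrt{n/N}$.*

The proof is in Appendix B. To read the bound, fix any polynomial in $n$ that bounds $J$. For a suitable constant $q$ we have $b_q\neq0$ and $J(q/n)^{q/2}\to0$. The risk then stays above a constant until $N$ is of order $\sqrt{P_*}/d$, which is unbounded as the image grows. Backpropagation is unaffected by the size of the image.

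## 4 The cost of random feedback

Theorem 1 is general, but it is informative only for very large images. A toy calculation suggests the true cost.

**Example 1.** Take one linear filter at $z=0$, the label $y=P^{-1/2}\sum_p\langle u,x_p\rangle$, and a unit feedback vector $c\in\mathbb R^P$. The update for the square loss is $g=y\sum_pc_px_p$. Hence

$$\mathbb Eg=\rho\,u,\qquad \mathbb E\|g\|^2=n+2\rho^2,\qquad\text{where }\ \rho=\frac1{\sqrt P}\sum_pc_p .$$

An average of $N$ updates reveals $u$ only when $N$ is of order $n/\rho^2$. Backpropagation through the pooling layer has $\rho=1$. A random $c$ has $\rho^2\approx1/P$, because the contributions of different positions cancel.

In a real network the upper layers adapt and might compensate. We show that they cannot if the network is shift-invariant.

Let the $P$ Gaussian patches lie on a cycle or a torus. The first layer computes $\sigma(\langle z_j,x_p\rangle)$ for $j\le r$. We assume $|\sigma'|\le1$ everywhere and $\sigma'\ge1/2$ on $(0,\infty)$, which includes ReLU, leaky ReLU, softplus and $\sigma_*$.

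The rest of the network is arbitrary and may be trained by any rule, even backpropagation. We require only that its output, and the conditional law of the label, do not change when the image is shifted. Stride-one convolutions followed by global pooling are an example.

The error $e\in\mathbb R^m$ is any function of the output and the label. With independent feedback vectors $c_{jp}\sim\mathcal N(0,I_m)$, DFA performs the following update on each fresh example:

$$z_j\leftarrow\lambda z_j+\eta\sum_p\langle c_{jp},e\rangle\,\sigma'(\langle z_j,x_p\rangle)\,x_p .\tag{3}$$

The decay factor $\lambda\ne0$ and the step size $\eta\in\mathbb R$ may depend on $j$, the feedback, the past and $e$.

**Theorem 3.** *Let $P\ge n$ and $\Lambda=\log(2NPrm)$. Fix a unit vector $u$, and let the filters start in independent uniformly random directions. With probability at least $0.99$, throughout the first $N$ steps, the cosine between any two of $u,z_1,\dots,z_r$ has absolute value at most*

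$$\delta=Km\Lambda\sqrt{\frac{\Lambda+N/P}{n}}.$$

So the filters look like independent random vectors until $N$ approaches $nP$. The width enters only logarithmically, and the depth does not enter.

**Corollary 4.** *For task (1), on the event of Theorem 3, the following hold at each of these steps.*

*(a) If $2r\delta\le1$, the risk is at least $(1-\delta)\operatorname{Var}(f_u)$, whatever the upper layers are.*

*(b) If the output is affine in the first-layer activations and $2r\delta^q\le1$, the risk is at least $b_q^2/2$.*

Both proofs are in Appendix C. The idea is to reveal each image only up to a shift. This determines the error, while the hidden shift reassigns the feedback weights to the patches. The update becomes a step of a random walk whose drift is about $\sqrt P$ times smaller than its noise.

The threshold $nP$ is attained.

**Proposition 5.** *Let $c\in\mathbb R^P$ be a unit vector and $\rho=P^{-1/2}\sum_pc_p$. Each step*

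$$z\leftarrow z+\frac{3\rho}{16n}\,\big(f_u(X)-f_z(X)\big)\sum_pc_p\,\sigma_*'(\langle z,x_p\rangle)\,x_p$$

*multiplies $\mathbb E\|z-u\|^2$ by at most $1-\rho^2/(10n)$.*

The proof is in Appendix B. Random feedback thus reaches risk $\epsilon$ after $O(nP\log\frac1\epsilon)$ examples, and backpropagation after $O(n\log\frac1\epsilon)$. The proposition also suggests a remedy. One random feedback weight shared by all positions has $|\rho|=1$, and recovers the rate of backpropagation on this task.

## 5 Linear convolutional networks

So far the feedback has had an independent weight at every position, and each example has been used once. We now remove both assumptions for linear networks.

The first layer applies $r$ filters to each of $P=k^{L-1}$ patches. Each of the other $L-1$ layers has kernel size and stride $k\ge2$. The weights are $A_1\in\mathbb R^{n\times r}$, $A_\ell\in\mathbb R^{rk\times r}$ for $1<\ell<L$, and $A_L\in\mathbb R^{rk\times1}$. Let $A_{\ell,s}$ be the slice of $A_\ell$ at kernel offset $s$, and define

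$$Z_1=A_1,\quad Z_\ell=(Z_{\ell-1}\otimes I_k)A_\ell,\qquad W_L=1,\quad W_{\ell-1}=[A_{\ell,1}W_\ell\ \cdots\ A_{\ell,k}W_\ell].$$

The network computes $\langle\hat Y,X\rangle$ with $\hat Y=Z_L\in\mathbb R^{nP}$. Write $T_{[\ell]}$ for the reshaping of $T\in\mathbb R^{nP}$ into an $nk^{\ell-1}\times k^{L-\ell}$ matrix. Then $\hat Y_{[\ell]}=Z_\ell W_\ell$, so every layer defines a low-rank factorization.

The target is $Y=u_1\otimes\cdots\otimes u_L$, for unit vectors $u_\ell$. We observe $N$ examples $y_i=\langle Y,X_i\rangle+\nu\xi_i$, with independent standard Gaussian $X_i$ and $\xi_i$. The risk is $\|\hat Y-Y\|^2$. With $R=\frac1N\sum_i(y_i-\langle\hat Y,X_i\rangle)X_i$, gradient flow on the square loss is

$$\frac{dA_\ell}{dt}=(Z_{\ell-1}\otimes I_k)^T\,R_{[\ell]}\,W_\ell^T,\tag{4}$$

where the first factor is $I_n$ for $\ell=1$. FA replaces $W_\ell$ by the matrix $C_\ell$ obtained from the same recursion with fixed standard Gaussian kernels $B_2,\dots,B_L$. For $L=2$ and unlimited data, this is exactly the flow of Garg and Vempala (2022).

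Let $\bar d=(nr+Lkr^2)\log(3L)$, which is essentially the number of weights.

**Theorem 6.** *Suppose $n\ge\max(2r,K)$, $P\ge r$ and $N\ge K\bar d$. With probability at least $0.99$ over the data and the feedback, the following hold.*

*(a) Every stationary point of FA satisfies*

$$\|\hat Y-Y\|^2\gtrsim\min\left\{1,\ \frac{\nu^2n}{\bar d+Nr/P}\right\}.$$

*(b) If $r\ge L+2$ and $N\ge K\bar dP$, every stationary point of FA satisfies $\|\hat Y-Y\|^2\lesssim\nu^2\bar dP/N$.*

*(c) Let $\gamma\in(0,1]$ and $N\ge KL\bar d(1+\nu)^2/\gamma^2$. Suppose gradient flow starts with training loss at most that of some network whose risk is at most $1-\gamma$. Then*

$$\limsup_{t\to\infty}\|\hat Y(t)-Y\|^2\lesssim\nu^2L\bar d/N .$$

The proof is in Appendix D. Parts (a) and (b) apply to any limit of FA, from any initialization; they do not assert that FA converges. The proof of (b) also shows that, with unlimited data, every stationary point is almost surely exact for every $r$. The obstruction in (a) is therefore statistical. It resembles regression with weak instruments (Staiger and Stock, 1997), with the feedback as the instrument.

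For a concrete instance, take $k=2$, $r=L+2$, $n=2r$ and $\nu=1$. Let $u_1$ be arbitrary and let $u_2,\dots,u_L$ be averaging filters. Initialize one channel as a random filter followed by averaging, and fit the last layer by least squares. Then (c) applies with $\gamma\gtrsim1/n$, with probability $0.99$. Gradient flow reaches risk $\epsilon$ from $\operatorname{poly}(L)/\epsilon$ examples. Once $\epsilon$ is below a fixed inverse polynomial in $L$, FA needs $N\gtrsim2^L/\epsilon$.

## 6 Conclusion

A convolutional filter is cheap to learn because the evidence from all positions adds up. Random feedback adds that evidence with random signs. We showed that the resulting loss survives alignment, width and depth, and that it amounts to a factor of about $P$ for shift-invariant networks. Feedback that is the same at every position falls outside all of our lower bounds.

Several questions remain open. Our images have independent backgrounds, and long-range correlations should reduce the effective value of $P$. We do not know whether the threshold $\sqrt{P_*}$ in Theorem 2 can be raised to nearly $P_*$ for standard heads. Our result for purely convolutional feedback covers only linear networks. With nonlinear gates, a network might learn to switch off the feedback paths that cancel, and it would be interesting to know whether it does.

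## A Proof of Theorem 1

We condition on the feedback kernels, if there are any. The first step is to show that an image has no preferred direction in which to probe the feedback.

**Lemma 7.** *Fix $\theta$, and let $\Pi$ be the orthogonal projection onto the column space of $\Phi(\theta,X)$. Then $\mathbb E\,\Pi\preceq\frac{d+1}{P_*}I$.*

*Proof.* Each entry of $\Phi$ is a sum of products of fixed weights, derivatives of the activation, and exactly one presynaptic activity. Activities are odd functions of the image, and the derivatives are even functions of it. So each row of $\Phi$ is an odd function of the pixels in its unit's receptive field.

Collect the rows at one position of a layer into a block. By weight sharing, the block is the same function of the receptive field at every position.

Condition on the object's region. Within a group $G$, the blocks are i.i.d. and symmetric. Let $\Pi_G$ project onto the column space of the submatrix formed by these blocks. Negating one block, or permuting the blocks, conjugates $\Pi_G$ accordingly and preserves its law. Hence $\mathbb E\,\Pi_G$ is block diagonal with equal blocks. It is positive semidefinite with trace at most $d$, so $\mathbb E\,\Pi_G\preceq(d/P_*)I$.

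Let $D$ be the coordinate projection onto the units that see the object. The column space of $\Phi$ lies in the orthogonal sum of the ranges of $D$ and of the $\Pi_G$. Thus $\Pi\preceq D+\sum_G\Pi_G$. Averaging over the region and using $\mathbb ED\preceq I/P_*$ gives the claim. ∎

*Proof of Theorem 1.* Put $x=Nd/\sqrt{P_*}$. We may assume $x\le1/2$.

**Linear measurements.** View $C$ as a standard Gaussian vector $c\in\mathbb R^{Mm}$. Let

$$V_t=\{we_t^T:\ w\in\operatorname{col}\Phi(\theta_t,X_t)\},$$

which has dimension at most $d$, and let the columns of $Q_t$ be an orthonormal basis of it. Given $(\theta_t,X_t,e_t)$, the update $g_t$ is a function of $\omega_t=Q_t^Tc$. The second run is equivalent to redrawing $C$ at every step, so there $\omega_t$ is a fresh standard Gaussian vector. It suffices to compare the two runs with $\omega_t$ recorded in place of $g_t$.

Consider the first run, and let $S_t$ project onto $V_1+\dots+V_{t-1}$. Each $V_t$ is chosen before $\omega_t$ is seen. By induction on $t$, just before $\omega_t$ is revealed, $S_tc$ is known and $(I-S_t)c$ is conditionally standard Gaussian on the range of $I-S_t$. Therefore, conditionally,

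$$\omega_t\sim\mathcal N(\mu_t,\ I-\Gamma_t),\qquad\mu_t=Q_t^TS_tc,\qquad\Gamma_t=Q_t^TS_tQ_t .$$

Each newly revealed direction contributes a fresh standard Gaussian coordinate. So $\mathbb E\|S_tc\|^2=\mathbb E\operatorname{tr}S_t\le(t-1)d$.

**The overlaps are small.** Let $\Pi_t$ be the projection of Lemma 7 at step $t$. Whatever $e_t$ is, $Q_tQ_t^T\preceq\Pi_t\otimes I_m$. The image $X_t$ is independent of $(\theta_t,S_t,c)$. By Lemma 7, both $\mathbb E\|\mu_t\|^2$ and $\mathbb E\operatorname{tr}\Gamma_t$ are at most $(t-1)d(d+1)/P_*$. Summing over $t$ gives

$$\sum_{t\le N}\mathbb E\|\mu_t\|^2\le x^2,\qquad\sum_{t\le N}\mathbb E\operatorname{tr}\Gamma_t\le x^2 .\tag{5}$$

**A hybrid run.** Let $\tau$ be the first time with $\operatorname{tr}\Gamma_t>1/2$. Whether $\tau=t$ is determined before $\omega_t$ is drawn. The hybrid run follows the first run before $\tau$, and draws fresh standard Gaussians from $\tau$ on. By (5) and Markov's inequality, its distance from the first run is at most $\Pr[\tau\le N]\le2x^2$.

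For $\lambda\in[0,1/2]$ we have $-\lambda-\log(1-\lambda)\le\lambda$. So for $t<\tau$,

$$\mathrm{KL}\big(\mathcal N(\mu_t,I-\Gamma_t)\,\big\|\,\mathcal N(0,I)\big)=\tfrac12\big(\|\mu_t\|^2-\operatorname{tr}\Gamma_t-\log\det(I-\Gamma_t)\big)\le\tfrac12\big(\|\mu_t\|^2+\operatorname{tr}\Gamma_t\big).$$

All other conditional laws agree in the hybrid and the second run. By the chain rule and (5), their KL divergence is at most $x^2$. Pinsker's inequality bounds their distance by $x/\sqrt2$. The total is at most $2x^2+x/\sqrt2\le2x$. ∎

**Remark (other activations).** For images without an object, one can allow ReLU, biases and asymmetric pixels. The second run then keeps the average of $C$ over each group fixed and redraws the rest, and $P_*$ becomes $P_*-1$.

To see this, reveal these averages to the learner and center the blocks of $\Phi$ within each group. Exchangeability gives $\mathbb E\,\Pi_G=(I-\mathbf 1\mathbf 1^T/|G|)\otimes A$ for some $A\succeq0$ with $\operatorname{tr}A\le d/(|G|-1)$. The proof above then applies to the centered part of $C$.

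## B Proof of Theorem 2 and Proposition 5

For $q\ge1$, let $H_{p,q}$ be the span of the degree-$q$ Hermite polynomials in $x_p$. These spaces are mutually orthogonal. Each is isometric to the space of symmetric $q$-tensors. Under this isometry, the component of $\psi(\langle z,x_p\rangle)$, for a unit vector $z$, is $z^{\otimes q}$ times the $q$-th Hermite coefficient of $\psi$.

Consequently, if the component of $f$ in $H_{p,q}$ lies in a subspace $V_p$ for every $p$, then

$$\mathbb E(f-f_u)^2\ge b_q^2\Big(1-\frac1P\sum_p\|\operatorname{proj}_{V_p}u^{\otimes q}\|^2\Big).\tag{6}$$

*Lower bound in Theorem 2.* Consider the second run of Theorem 1. By (ii) and (iii), the final weights of the stack are a function of $\theta_1$, the feedback kernels, the images and the $\zeta_t$. They are therefore independent of $u$.

A unit that does not see patch $p$ has no component in $H_{p,q}$. By (i), inequality (6) holds for every head, with subspaces $V_p$ of dimension at most $J$ that are independent of $u$.

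Let $u'$ be an independent copy of $u$. For any unit tensor $T$,

$$\mathbb E\langle T,u^{\otimes q}\rangle^2\le\big\|\mathbb E\,u^{\otimes2q}\big\|_F=\big(\mathbb E\langle u,u'\rangle^{2q}\big)^{1/2}\le\Big(\frac{(2q-1)!!}{n^q}\Big)^{1/2}\le\Big(\frac qn\Big)^{q/2}.$$

By Markov's inequality, the average in (6) exceeds $1/2$ with probability at most $2J(q/n)^{q/2}$. Theorem 1, applied for each $u$, transfers the conclusion to the first run. ∎

For the upper bounds, put $w=u-z$ and

$$\Delta=f_u(X)-f_z(X),\qquad U=\sum_pc_p\,\sigma_*'(\langle z,x_p\rangle)\,x_p .$$

Both are sums of independent symmetric terms, because $\sigma_*$ is odd. We also have $3/4\le\sigma_*'\le1$. Comparing even moments term by term with the linear case gives

$$\mathbb E\Delta^2\le\|w\|^2,\qquad\mathbb E\Delta^4\le3\|w\|^4,\qquad\mathbb EU_i^2\le1,\qquad\mathbb EU_i^4\le3 .$$

*Upper bound in Theorem 2.* Here $c_p=P^{-1/2}$, and the update is $\eta\operatorname{sign}(\Delta)U$. Let $G=P^{-1/2}\sum_p\langle w,x_p\rangle\sim\mathcal N(0,\|w\|^2)$. Both $\Delta$ and $\langle U,w\rangle$ are within $\|w\|/8$ of $\frac78G$ in $L^2$. Hence

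$$\mathbb E[\operatorname{sign}(\Delta)\langle U,w\rangle]\ge\mathbb E|\Delta|-\mathbb E|\langle U,w\rangle-\Delta|\ge\Big(\tfrac78\sqrt{\tfrac2\pi}-\tfrac18-\tfrac14\Big)\|w\|\ge\tfrac14\|w\| .$$

It follows that $\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2-\frac\eta2\mathbb E\|w_t\|+\eta^2n$. Summing, with $\|w_1\|=1$ and $\eta=(nN)^{-1/2}$, gives $\frac1N\sum_t\mathbb E\|w_t\|\le4\sqrt{n/N}$. The claim follows from convexity of the norm and $\mathbb E\Delta^2\le\|w\|^2$. ∎

*Proof of Proposition 5.* Terms from different patches are uncorrelated, so

$$\mathbb E[\Delta\langle U,w\rangle]=\rho\,\mathbb E\big[(\sigma_*(\langle u,x\rangle)-\sigma_*(\langle z,x\rangle))\,\sigma_*'(\langle z,x\rangle)\,\langle w,x\rangle\big].$$

The last expectation is at least $\frac9{16}\|w\|^2$. By Cauchy–Schwarz, $\mathbb E[\Delta^2\|U\|^2]\le3n\|w\|^2$. With $\eta=3\rho/(16n)$, the contraction factor is at most

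$$1-\tfrac98\eta\rho+3n\eta^2=1-\frac{27\rho^2}{256n}\le1-\frac{\rho^2}{10n}.\qquad∎$$

## C Proof of Theorem 3 and Corollary 4

### C.1 Proof overview

Lemma 8 shows that two vectors whose random increments are nearly centered and nearly orthogonal cannot become correlated, whatever the step sizes. Lemma 9 shows that DFA produces such increments when only the shift of the image is random. We then iterate over the steps.

### C.2 Proof

**Lemma 8.** *Let $\gamma\ge1$, $\kappa>0$ and $\alpha_0=12\kappa\sqrt\gamma\le1$. Let $a,a'$ be unit vectors with $\alpha=\langle a,a'\rangle$. Let $(\lambda,h)$ and $(\lambda',h')$ be nonzero pairs of reals with $h,h'\ge0$. Suppose the random vector $W$ satisfies, for $b\in\{a,a'\}$,*

$$\|W\|\ge h,\qquad|\langle W,b\rangle|\le\kappa h,\qquad|\mathbb E\langle W,b\rangle|\le\kappa h/\sqrt P .$$

*Suppose $W'$ satisfies the same conditions with $h'$, and $|\langle W,W'\rangle|\le\kappa hh'$. Then the cosine $\alpha_+$ between $\lambda a+W$ and $\lambda'a'+W'$ satisfies*

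$$\mathbb E|\alpha_+|^{2\gamma}\le e^{1/(2P)}|\alpha|^{2\gamma}+(2\alpha_0)^{2\gamma}.$$

*Proof.* By rescaling and negating the two vectors, we may assume $\lambda,\lambda'\ge0$ and $\lambda^2+h^2=\lambda'^2+h'^2=1$. Put $\zeta=\lambda\langle a,W\rangle$ and $\zeta'=\lambda'\langle a',W'\rangle$. The squared norms of the two vectors are at least $1+2\zeta$ and $1+2\zeta'$. Also $|\zeta|,|\zeta'|\le\kappa\le1/12$.

If $|\alpha|<\alpha_0$, then $|\alpha_+|\le(\alpha_0+3\kappa)/(1-2\kappa)\le2\alpha_0$, and we are done.

Otherwise put $\beta=\kappa/|\alpha|$, so that $\kappa\le\beta\le1/(12\sqrt\gamma)$. Let $H^2=h^2+h'^2\le2$. The inner product of the two vectors is $\alpha(\lambda\lambda'+\xi+\omega)$, where

$$\xi=\frac{\lambda\langle a,W'\rangle+\lambda'\langle a',W\rangle}{\alpha},\qquad\omega=\frac{\langle W,W'\rangle}{\alpha}.$$

We have $|\xi|\le\sqrt2\beta H$ and $|\omega|\le\beta H^2/2\le\beta H/\sqrt2$. Since $(\lambda\lambda')^2\le\lambda\lambda'\le1-H^2/2$,

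$$(\lambda\lambda'+\xi+\omega)^2\le1-\tfrac12H^2+2\lambda\lambda'\xi+\big(\beta+\tfrac92\beta^2\big)H^2 .$$

For the denominators, use $(1+2\zeta)^{-1}\le e^{-2\zeta+4\zeta^2}$ and $\zeta^2+\zeta'^2\le\beta^2H^2$. As $\beta+\frac{17}2\beta^2\le\frac14$, we obtain

$$\alpha_+^2\le\alpha^2\exp\big(M-\tfrac14H^2\big),\qquad M=2\lambda\lambda'\xi-2\zeta-2\zeta' .$$

The hypotheses give $|M|\le6\beta H$ and $|\mathbb EM|\le6\beta H/\sqrt P$. By Hoeffding's lemma and $18\gamma^2\beta^2\le\gamma/8$,

$$\mathbb E\,e^{\gamma(M-H^2/4)}\le\exp\Big(\frac{6\gamma\beta H}{\sqrt P}-\frac{\gamma H^2}8\Big)\le\exp\Big(\frac{72\gamma\beta^2}P\Big)\le e^{1/(2P)}.\qquad∎$$

Theorem 3 is trivial unless $\delta<1$, so we assume this. In particular $P\ge n\ge Km^2\Lambda^3$.

For $j\le r$ and $i\le m$, let $c^{ji}\in\mathbb R^P$ collect the $i$-th coordinates of the vectors $c_{jp}$. Gaussian and Bernstein tail bounds show that, with probability at least $0.999$, for all indices,

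$$\|c^{ji}\|_\infty\lesssim\sqrt\Lambda,\qquad\Big|\sum_pc^{ji}_p\Big|\lesssim\sqrt{P\Lambda},\qquad\Big|\frac{\langle c^{ji},c^{j'i'}\rangle}P-\mathbb 1_{(j,i)=(j',i')}\Big|\lesssim\sqrt{\frac\Lambda P}.\tag{7}$$

Fix such feedback, and note that $\|c^{ji}\|^2\le2P$. For nonzero filters $z_j$, define

$$\varphi_j(x)=\sigma'(\langle z_j,x\rangle)x-\mathbb E[\sigma'(\langle z_j,x\rangle)x],\qquad U_{ji}(X)=\frac1{\sqrt P}\sum_pc^{ji}_p\,\varphi_j(x_p).$$

The subtracted mean is a multiple of $z_j$. Let $v_j=\mathbb E\,\sigma'(\langle z_j,x\rangle)^2\ge1/8$, and write $\tau X$ for the image shifted by $\tau$.

**Lemma 9.** *Fix the filters. With probability at least $1-1/(1000N)$ over $X$, the following hold for all shifts $\tau$, all indices, and all $b\in\{u,z_1/\|z_1\|,\dots,z_r/\|z_r\|\}$:*

1. $|\langle U_{ji}(\tau X),b\rangle|\lesssim\sqrt\Lambda$;
2. $\big|\frac1P\sum_{\tau'}\langle U_{ji}(\tau'X),b\rangle\big|\lesssim\Lambda/\sqrt P$;
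3. $\big|\langle U_{ji}(\tau X),U_{j'i'}(\tau X)\rangle-nv_j\mathbb 1_{(j,i)=(j',i')}\big|\lesssim\Lambda\sqrt n$.

*Proof.* There are $O(Pr^2m^2)$ inequalities, and $\tau X$ has the law of $X$. It is enough to prove each for the unshifted image with failure probability $e^{-K\Lambda}$.

The variables $\langle\varphi_j(x_p),b\rangle$ are independent, centered and $O(1)$-subgaussian. This gives item 1, for any fixed unit vector $b$.

The average in item 2 equals $\big(\frac1P\sum_pc_p^{ji}\big)\cdot P^{-1/2}\sum_p\langle\varphi_j(x_p),b\rangle$. The first factor is $O(\sqrt{\Lambda/P})$ by (7), and the second is $O(\sqrt\Lambda)$.

For item 3, take a plane containing $z_j$ and $z_{j'}$. By item 1 applied to a basis of the plane, the components in the plane contribute $O(\Lambda)$.

Now condition on the projections of all patches onto the plane. The remaining components are $\sum_pw_px_p^\perp$ and $\sum_pw'_px_p^\perp$, where $w_p=c_p^{ji}\sigma'(\langle z_j,x_p\rangle)/\sqrt P$ and $w'$ is defined likewise. Their inner product is a sum of $n-2$ i.i.d. $O(1)$-subexponential terms with mean $\langle w,w'\rangle$. By Bernstein's inequality it is within $O(\sqrt{n\Lambda})$ of $n\langle w,w'\rangle$.

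Finally, Hoeffding's inequality and (7) put $\langle w,w'\rangle$ within $O(\Lambda/\sqrt P)$ of $v_j\mathbb 1_{(j,i)=(j',i')}$. Since $P\ge n$, item 3 follows. ∎

*Proof of Theorem 3.* Generate each example by drawing an image $\tilde X$ and its label, and then applying an independent uniform shift $\tau$. Condition on the past, on $\tilde X$ and on the label. By invariance, $e$, $\lambda$ and $\eta$ are now fixed. Update (3) becomes

$$z_j\leftarrow\lambda_jz_j+W_j,\qquad W_j=\sum_is_{ji}\,U_{ji}(\tau\tilde X),\qquad s_j=\eta\sqrt P\,e .$$

Here $\lambda_j$ absorbs the subtracted mean and does not depend on $\tau$. If $s_j=0$, then $\lambda_j=\lambda\ne0$.

Suppose $\tilde X$ satisfies Lemma 9. Put $h_j=\|s_j\|\sqrt n/4$ and $\kappa=Km\Lambda/\sqrt n$. Item 3 gives

$$\|W_j\|^2\ge\|s_j\|^2\big(n/8-O(m\Lambda\sqrt n)\big)\ge h_j^2,\qquad|\langle W_j,W_{j'}\rangle|\le\kappa h_jh_{j'}\quad(j\ne j').$$

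Items 1 and 2 give the other hypotheses of Lemma 8. So that lemma applies to any two filters, and its proof shows that they remain nonzero. It also applies to a filter and $u$, with $\lambda'=1$, $h'=0$ and $W'=0$. Take $\gamma=K\Lambda+N/P$, and choose the constant in $\delta$ so that $\delta\ge2e\alpha_0$.

With probability at least $0.999$, all initial cosines are at most $\alpha_0$ in absolute value; condition on this. Freeze the filters as soon as an image violates Lemma 9, which happens with probability at most $0.001$. For the frozen process and any pair of vectors, induction with Lemma 8 gives

$$\mathbb E\,|\alpha_t/2\alpha_0|^{2\gamma}\le(N+1)\,e^{N/(2P)}.$$

Hence $\Pr[|\alpha_t|\ge2e\alpha_0]\le(N+1)e^{N/(2P)-2\gamma}$. A union bound over pairs and times completes the proof. ∎

*Proof of Corollary 4.* Let $\hat z_j=z_j/\|z_j\|$. If $2r\delta^q\le1$, Gershgorin's theorem shows that the Gram matrix of the $\hat z_j^{\otimes q}$ is at least $I/2$. So the projection of $u^{\otimes q}$ onto their span has squared norm at most $2r\delta^{2q}\le\delta^q\le1/2$. Part (b) now follows from (6).

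For (a), let $\Pi$ project onto the span of the filters. The case $q=1$ gives $\|\Pi u\|^2\le\delta$. The output is a function of $(\Pi x_p)_p$. The conditional expectation of $f_u$ given these variables has variance $\sum_{q\ge1}b_q^2\|\Pi u\|^{2q}\le\delta\operatorname{Var}(f_u)$. ∎

## D Proof of Theorem 6

We use two standard facts (Vershynin, 2018, Theorem 9.1.1 and Section 7.3). Here $G$ is a standard Gaussian matrix with $a$ rows, and $g$ is a standard Gaussian vector.

- For any set $S$, $\ \mathbb E\sup_{x\in S}\big|\|Gx\|-\sqrt a\|x\|\big|\lesssim\mathbb E\sup_{x\in S}|\langle g,x\rangle|$.
- If $G$ has $b\le a$ columns, then with probability at least $1-2e^{-t^2/2}$ all its singular values are within $\sqrt b+t$ of $\sqrt a$.

Let $\hat\Sigma=\frac1N\sum_iX_iX_i^T$ and $\Xi=\frac\nu N\sum_i\xi_iX_i$. Given $\xi$, the vector $\Xi$ is $s$ times a standard Gaussian vector, where $s=\nu\|\xi\|/N$. With probability at least $0.999$, $s\sqrt N\in[\nu/2,2\nu]$.

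Let $\mathcal T$ be the cone of vectors computed by networks with $r+1$ channels. It contains every $\hat Y$ and every $Y-\hat Y$. In this appendix, $\delta=K\sqrt{\bar d/N}$ and $\epsilon=\|\hat Y-Y\|$.

**Lemma 10.** *With probability at least $0.997$, for all $T,M\in\mathcal T$,*

$$|\langle(\hat\Sigma-I)T,M\rangle|\le\delta\|T\|\|M\|,\qquad|\langle\Xi,M\rangle|\le\delta\nu\|M\| .$$

*Proof.* We cover the set $S$ of unit vectors in $\mathcal T$, following Rauhut et al. (2017). Successive QR factorizations represent each element with $\|A_\ell\|\le1$ for all $\ell$. Within these operator-norm balls, changing every $A_\ell$ by at most $t/L$ changes the element by at most $t$. So $S$ has a $t$-cover of size $(3L/t)^{O(nr+Lkr^2)}$.

Dudley's inequality gives $\mathbb E\sup_{M\in S}|\langle g,M\rangle|\lesssim\sqrt{\bar d}$. With Markov's inequality, this proves the second bound.

Applying the first fact above to $S+S$ gives $|\langle(\hat\Sigma-I)x,x\rangle|\lesssim\sqrt{\bar d/N}$ on that set. Since $S=-S$, polarization proves the first bound. ∎

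We work on this event. It implies

$$R=Y-\hat Y+E,\qquad E=(\hat\Sigma-I)(Y-\hat Y)+\Xi,\qquad|\langle E,M\rangle|\le\delta(\nu+\epsilon)\|M\|\quad(M\in\mathcal T).\tag{8}$$

Write $Y_{[\ell]}=a_\ell v_\ell^T$, where $a_\ell=u_1\otimes\dots\otimes u_\ell$. Let $\rho_\ell$ be the norm of the projection of $v_\ell$ onto the row space of $C_\ell$.

*Proof of (a).* The matrix $C_1$ has rank $r$ almost surely. Indeed, its entries are polynomials in the kernels, and one can choose the kernels inductively so that $\min(r,k^{L-\ell})$ rows of $C_\ell$ are distinct standard basis vectors.

Let the columns of $Q\in\mathbb R^{P\times r}$ be an orthonormal basis of its row space. The law of this space is invariant under signed permutations of each kernel index. Hence $\mathbb E\,QQ^T=(r/P)I$, and $\rho_1^2\lesssim r/P$ with probability at least $0.999$.

We have $\Xi_{[1]}Q=sG$ for a standard Gaussian $n\times r$ matrix $G$. Let $\Pi_0$ project onto $u_1^\perp$. Since $n\ge\max(2r,K)$, with probability at least $0.999$,

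$$\|G\|\le3\sqrt n,\qquad\|\Pi_0Gb\|\ge\sqrt n/5\quad\text{for all unit }b .$$

Consider a stationary point. If $\epsilon>1/100$ there is nothing to prove. Otherwise let $\hat u=\hat Y_{[1]}v_1$, so that $\|\hat u-u_1\|\le\epsilon$. Let $\Pi$ project onto $\hat u^\perp$. Then $\|\Pi u_1\|=\|\Pi-\Pi_0\|\le\epsilon$.

The column space of $\hat Y_{[1]}$ has dimension at most $r$ and contains $\hat u\neq0$. So $\Pi\hat Y_{[1]}$ has rank at most $r-1$, and some unit vector $b$ satisfies $\Pi\hat Y_{[1]}Qb=0$.

Stationarity of the first layer is the sketch equation $R_{[1]}Q=0$ of Garg and Vempala (2022). Multiplying it by $\Pi$ and $b$ gives

$$-s\,\Pi Gb=\Pi u_1\,v_1^TQb+\Pi\big[(\hat\Sigma-I)(Y-\hat Y)\big]_{[1]}Qb .$$

The first term on the right has norm at most $\epsilon\rho_1$. Every matrix $w(Qb)^T$ is computed by a network with upper kernels $B_2,\dots,B_L$, so Lemma 10 bounds the second term by $\epsilon\delta$. The left side has norm at least $s(\frac15-3\epsilon)\sqrt n\ge\frac\nu{20}\sqrt{n/N}$. Therefore

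$$\epsilon^2\gtrsim\frac{\nu^2n}{N(\rho_1^2+\delta^2)}\gtrsim\frac{\nu^2n}{Nr/P+\bar d}.\qquad∎$$

*Proof of (b).* Let $S_\ell$ project onto the column space of $Z_{\ell-1}\otimes I_k$, with $S_1=I$. Let $g_\ell$ be the unit vector in the row space of $C_\ell$ with $\langle g_\ell,v_\ell\rangle=\rho_\ell$. Stationarity gives $S_\ell R_{[\ell]}g_\ell=0$, that is,

$$\hat Y_{[\ell]}g_\ell=\rho_\ell S_\ell a_\ell+S_\ell E_{[\ell]}g_\ell .$$

For $w$ in the range of $S_\ell$, the matrix $wg_\ell^T$ is computed by a network with kernels $A_1,\dots,A_{\ell-1}$, then a rank-one kernel, then $B_{\ell+1},\dots,B_L$. By (8), the last term has norm at most $\delta(\nu+\epsilon)$.

Put $\epsilon_\ell=\|a_\ell-\hat Y_{[\ell]}g_\ell/\rho_\ell\|$ and $\epsilon_0=0$. For $\ell\ge2$, $\|a_\ell-S_\ell a_\ell\|$ is the distance from $a_{\ell-1}$ to the column space of $Z_{\ell-1}$, which is at most $\epsilon_{\ell-1}$. Hence $\epsilon_\ell\le\epsilon_{\ell-1}+\delta(\nu+\epsilon)/\rho_\ell$ for every $\ell$. Since $g_L=\rho_L=1$,

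$$\epsilon=\epsilon_L\le\delta(\nu+\epsilon)\sum_\ell\rho_\ell^{-1}.\tag{9}$$

It remains to bound the sum. We have $\rho_\ell\ge\|C_\ell v_\ell\|/\|C_\ell\|_F$ and $\mathbb E\|C_\ell\|_F^2=(kr)^{L-\ell}$. Moreover

$$C_{\ell-1}v_{\ell-1}=\Big(\sum_{j\le k}(u_\ell)_jB_{\ell,j}\Big)C_\ell v_\ell ,$$

and the matrix in parentheses is standard Gaussian. So $\|C_\ell v_\ell\|^2$ is a product of $L-\ell$ independent $\chi^2_r$ variables. Using $\mathbb E[1/\chi^2_r]=1/(r-2)$, Cauchy–Schwarz and $r\ge L+2$,

$$\mathbb E\rho_\ell^{-1}\le\Big(\frac{kr}{r-2}\Big)^{(L-\ell)/2}\le e\,k^{(L-\ell)/2}.$$

Thus $\sum_\ell\rho_\ell^{-1}\lesssim\sqrt P$ with probability at least $0.999$. For $N\ge K\bar dP$, inequality (9) gives $\epsilon\lesssim\delta\nu\sqrt P$, as claimed.

With unlimited data $E=0$. Since $\rho_\ell>0$ almost surely for every $r$, the same recursion then gives $\epsilon=0$. ∎

*Proof of (c).* The assumption on $N$ ensures $\sqrt L\,\delta(1+\nu)\le\gamma/20$. Let $F$ be the mean squared training error of $\hat Y$ minus that of $Y$. By Lemma 10,

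$$|F-\epsilon^2|\le\delta\epsilon^2+2\delta\nu\epsilon.\tag{10}$$

Initially $F\le1-0.9\gamma$, and $F$ does not increase along the flow. So (10) gives $\epsilon^2\le1-0.8\gamma$ at all times. Consequently $\alpha=\langle\hat Y,Y\rangle\ge0.4\gamma$.

Since $\hat Y$ stays bounded, so does $\frac d{dt}\|A_\ell\|_F^2=2\langle R,\hat Y\rangle$. The flow therefore exists for all time, and the vector $A$ of all weights satisfies $\|A\|^2=O(1+t)$. Also $\int\|\dot A\|^2dt<\infty$, because the loss is bounded below. Hence $\|A\|\|\dot A\|\to0$ along some sequence of times tending to infinity. Pass to a subsequence on which $\hat Y$ converges.

Let $O$ be a matrix acting on the $\ell$-th tensor factor. Then $O\hat Y$ is obtained by applying $O$ to $A_\ell$. So it lies in $\mathcal T$, and $\langle R,O\hat Y\rangle=\langle\dot A_\ell,OA_\ell\rangle$. At the limit point, $\langle R,O\hat Y\rangle=0$ for all such $O$. We use this twice, with $\eta=\delta(\nu+\epsilon)$.

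First take $O_\ell=I-u_\ell u_\ell^T$. Since $O_\ell Y=0$, (8) gives $\|O_\ell\hat Y\|\le\eta$. The $O_\ell$ are commuting projections whose common kernel is spanned by $Y$. Therefore

$$\beta:=\|\hat Y-\alpha Y\|\le\sqrt L\,\eta\le\alpha .$$

Next take $O=I$. Now (8) gives $|\alpha-\alpha^2-\beta^2|\le\eta\|\hat Y\|\le2\eta\alpha$, so $|1-\alpha|\le\beta+2\eta$.

Together these give $\epsilon\le|1-\alpha|+\beta\le4\sqrt L\,\delta(\nu+\epsilon)$. Hence $\epsilon\le8\sqrt L\,\delta\nu$ at the limit point. By monotonicity and (10), $\lim_tF\lesssim L\delta^2\nu^2$. A last use of (10) gives $\limsup_t\epsilon^2\lesssim L\delta^2\nu^2$. ∎

The failure probabilities in this appendix sum to less than $0.01$, which completes the proof of Theorem 6.
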